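# ENTROPY BOUNDS AND THE LIMITS OF COLLISION STATISTICS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hagerty and Draper bound the min-entropy of an *iid* source on $n$ states from the mean time to a repeated output. They compare statistics by the spread between the resulting upper and lower bounds. For each fixed $k$, we find the least average spread of an entropically bounding statistic computed from $k$ collision times, up to an additive constant depending only on $k$. It is $(\log_2 n)/(4k+2)$, compared with $(\log_2 n)/4$ for the mean collision time. A statistic that measures the Rényi entropy of order $2k+1$ attains it. The lower bound comes from two mixtures of *iid* sources under which the first $k$ collision times have exactly the same joint distribution. Every source in one mixture has min-entropy at least $\log_2 n-1$, and every source in the other has min-entropy at most $\frac{2k}{2k+1}\log_2 n+O_k(1)$.

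## 1. Weighted Dice and Collision Times

Roll a die with face probabilities $(\frac12,\frac16,\frac16,\frac16)$ until some face appears a second time, and report only the number of rolls. The report is $2,3,4,5$ with probabilities $\frac13,\frac7{18},\frac29,\frac1{18}$. Now fill a bag with 108 fair dice, of which 5 have one side, 12 have two, 27 have three, and 64 have four. Draw a die from the bag and repeat the experiment. The report has the same distribution as before.

The collision statistic of Hagerty and Draper [1] averages such reports and converts the average into bounds on min-entropy. One could apply any function to a report, or to $k$ reports together, before averaging.

**Question 1.1.** *How much tighter can the entropy bounds become when the best function of $k$ collision times is used?*

**Question 1.2.** *Can a bag containing only badly weighted dice imitate exactly a bag containing only dice of nearly full entropy, when $k$ collision times are reported from the chosen die?*

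For fixed $k$ and *iid* outputs, both answers are governed by the number $2k+1$. The mean collision time gives bounds as tight as those from the Rényi entropy of order 2, up to a constant. A suitable function of $k$ collision times reaches order $2k+1$. Our main result answers Question 1.2 affirmatively, with the optimal exponent, and it implies that no function of $k$ collision times reaches a higher order. This solves the case $\varepsilon=0$ of [1, Problem 5.4] for this class of statistics, up to an additive constant.

Kim, Guyot, and Kim [2] reduce the spread of the compression statistic of [1] by passing to Rényi entropies of higher order. Our upper bound applies their idea to collision times. Lower bounds in terms of the number of outputs are known for Rényi entropy and min-entropy [3, 4, 5, 6]. They use sources, or mixtures of sources, that are approximately indistinguishable at a given sample size. Spread concerns the exact mean of an arbitrary statistic, so we need exact equality. Gates [7] shows that distributions with different Shannon entropies can share their first few power sums. That approach is unavailable here, because the distribution of a single collision time determines the source up to relabeling. The closest exact result is that the collision time of any die is distributed as that of a bag of fair dice. This is equivalent to [8, Theorem 5.1], whose authors trace it to Bollobás. It does not separate the entropies on the two sides, as the example above shows.

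Section 2 reviews spread. Section 3 states the main theorem and derives the lower bound, and section 4 gives the examples. Section 5 constructs the mixtures, and section 6 compares the statistics.

## 2. Rényi Entropy and Spread

Throughout, the outputs are *iid* with distribution $\mathbf p=(p_1,\dots,p_n)$, where $n\ge2$, and $\log$ means $\log_2$. For $1<\alpha<\infty$, write

$$\sigma_\alpha(\mathbf p)=\sum_i p_i^\alpha,\qquad H_\alpha(\mathbf p)=\frac{\log\sigma_\alpha(\mathbf p)}{1-\alpha},\qquad H_\infty(\mathbf p)=-\log\max_ip_i .$$

If $\theta=\max_i p_i$, then $\theta^\alpha\le\sigma_\alpha\le\theta^{\alpha-1}$. Equivalently,

$$H_\infty\le H_\alpha\le\frac{\alpha}{\alpha-1}H_\infty. \tag{2.1}$$

Let $S$ be a real statistic whose mean $F(\mathbf p)=\mathbb E_{\mathbf p}[S]$ is continuous and symmetric in the $p_i$. All statistics below have this property. The following notions are from [1, sections 3 and 5].

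**Definition 2.1.** For a value $m$ of $F$, let $H_{\min}(m)$ and $H_{\max}(m)$ be the minimum and maximum of $H_\infty$ on $\{\mathbf p:F(\mathbf p)=m\}$. The statistic **entropically bounds** $H_\infty$ if both are strictly increasing in $m$. Its **spread** at $h=H_{\min}(m)$ is then

$$\operatorname{spread}_S(h)=H_{\max}(m)-H_{\min}(m).$$

When $H_{\min}$ takes every value in $[0,\log n]$, the **average spread** is the average of $\operatorname{spread}_S$ over that interval. Statements about average spread refer to such statistics.

Let $\boldsymbol\delta$ denote a point mass, and let $\mathbf u_d$ denote the uniform distribution on $d$ of the states.

**Lemma 2.2.**

1. *Suppose $F(\boldsymbol\delta)\le m\le F(\mathbf u_n)$. Then $F(\mathbf p)<m$ whenever $H_\infty(\mathbf p)<H_{\min}(m)$, and $F(\mathbf p)>m$ whenever $H_\infty(\mathbf p)>H_{\max}(m)$.*
2. *$S$ entropically bounds $H_\infty$ if and only if $F(\boldsymbol\delta)\le F(\mathbf p)\le F(\mathbf u_n)$ for all $\mathbf p$.*

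*Proof.* Min-entropy strictly decreases along the segment from $\mathbf p$ to the point mass at a most likely state of $\mathbf p$. It strictly increases along the segment from $\mathbf p$ to $\mathbf u_n$.

If $H_\infty(\mathbf p)<H_{\min}(m)$, then $F\ne m$ on the first segment. Since $F(\boldsymbol\delta)\le m$, continuity gives $F(\mathbf p)<m$. The second segment gives the other half of part 1.

Since $H_{\min}(F(\boldsymbol\delta))=0$ and $H_{\max}(F(\mathbf u_n))=\log n$, strict monotonicity forces the inequalities in part 2. Conversely, assume those inequalities, and let $m'<m$ be values of $F$. The first segment, started at a source attaining $H_{\min}(m)$, contains another source with mean $m'$. Hence $H_{\min}(m')<H_{\min}(m)$. The second segment, started at a source attaining $H_{\max}(m')$, gives $H_{\max}(m')<H_{\max}(m)$. □

## 3. Statistics of Collision Times

**Statistic 3.1** ($k$-collision)**.** *Read outputs until a value repeats, and let $\tau_1$ be the number read. Discard them and start again to obtain $\tau_2$, and so on. A* **$k$-collision statistic** *is any real function $S=f(\tau_1,\dots,\tau_k)$. The function $f$ may depend on $n$.*

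The collision statistic of [1] is $(\tau_1+\dots+\tau_k)/k$. The $\tau_i$ are independent copies of a variable $\tau\in\{2,\dots,n+1\}$. We have $\mathbb P[\tau>j]=j!\,e_j(\mathbf p)$, where $e_j$ is the $j$th elementary symmetric polynomial. Thus

$$\Phi_{\mathbf p}(t):=\prod_{i=1}^n(1+p_it)=\sum_{j\ge0}\mathbb P[\tau>j]\,\frac{t^j}{j!}. \tag{3.1}$$

A **mixture** is a finitely supported probability measure $\mu$ on sources. One source is drawn from $\mu$ and then produces all the outputs. By Equation 3.1, the joint distribution of $\tau_1,\dots,\tau_k$ is determined by the polynomial

$$\sum_{\mathbf p}\mu(\mathbf p)\,\Phi_{\mathbf p}(t_1)\cdots\Phi_{\mathbf p}(t_k). \tag{3.2}$$

**Theorem 3.2** (Indistinguishable mixtures)**.** *For each $k\ge1$ there is a constant $c_k\in(0,1]$ with the following property. For every $n\ge 2$, there are mixtures $\mu$ and $\nu$ of iid sources on $n$ states such that:*

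1. *every $\mathbf p$ in the support of $\mu$ has $\max_i p_i\ge c_k\,n^{-2k/(2k+1)}$;*
2. *every $\mathbf q$ in the support of $\nu$ has $\max_i q_i\le 2/n$;*
3. *$(\tau_1,\dots,\tau_k)$ has the same distribution under $\mu$ and $\nu$.*

The proof occupies section 5. We first draw the consequences. Put $C_k=\log3+\frac32\log(1/c_k)$.

**Theorem 3.3** (Lower bound)**.** *Let $S$ be a $k$-collision statistic, and let $m$ lie between $F(\boldsymbol\delta)$ and $F(\mathbf u_n)$. Then*

$$H_{\max}(m)\ \ge\ \min\Big\{\frac{2k+1}{2k}\,H_{\min}(m),\ \log n\Big\}-C_k. \tag{3.3}$$

*If $S$ entropically bounds $H_\infty$, this applies to every value $m$ of $F$.*

*Proof.* Changing the signs of $S$ and $m$ if necessary, assume $F(\boldsymbol\delta)\le m\le F(\mathbf u_n)$. Let $h'=H_{\max}(m)$ and $d=\lfloor2^{h'+1}\rfloor+1$, so that $2\cdot2^{h'}<d\le3\cdot2^{h'}$. If $d>n$, then $h'>\log n-\log3$ and we are done.

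Otherwise, apply Theorem 3.2 on $d$ of the states. Every source of $\nu$ has min-entropy at least $\log d-1>h'$, so it has $F>m$ by Lemma 2.2. The averages of $F$ under $\mu$ and $\nu$ agree, so some source $\mathbf p$ of $\mu$ has $F(\mathbf p)>m$. By Lemma 2.2 again,

$$H_{\min}(m)\le H_\infty(\mathbf p)\le\frac{2k}{2k+1}(h'+\log3)+\log\frac1{c_k}.$$

Rearranging gives Equation 3.3. The last assertion follows from part 2 of Lemma 2.2. □

The next consequence needs no hypothesis on the statistic.

**Corollary 3.4.** *For every $k$-collision statistic $S$, there are sources $\mathbf p,\mathbf q$ with $\mathbb E_{\mathbf p}[S]=\mathbb E_{\mathbf q}[S]$ such that, for every real $\alpha>2k+1$,*

$$H_\alpha(\mathbf q)-H_\alpha(\mathbf p)\ge\frac{\alpha-(2k+1)}{\alpha-1}\cdot\frac{\log n}{2k+1}-C_k .$$

*In particular, $H_\infty(\mathbf q)-H_\infty(\mathbf p)\ge(\log n)/(2k+1)-C_k$.*

*Proof.* Relabel each source of $\mu$ so that its first state is most likely. The sets $\{\mathbf p:p_1\ge c_kn^{-2k/(2k+1)}\}$ and $\{\mathbf q:\max_i q_i\le2/n\}$ are convex, so $F$ maps each onto an interval. Both intervals contain the common average of $F$ under $\mu$ and $\nu$. Choose $\mathbf p$ and $\mathbf q$ with that mean and apply Equation 2.1. □

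## 4. Examples

We first examine statistics that increase with the collision times, including the statistic of [1]. We then give a statistic that matches Theorem 3.3.

### 4.1. Example: Monotone Statistics

It is known that $\mathbb E[\tau]$ has order $\sigma_2^{-1/2}$; see [9, 10]. We include the short estimates needed to turn this into a statement about spread.

**Proposition 4.1.** *Suppose $f$ is nondecreasing in each argument and $F(\boldsymbol\delta)\le m\le F(\mathbf u_n)$. Then*

$$H_{\max}(m)\ge\min\{2H_{\min}(m),\log n\}-2. \tag{4.1}$$

*For $S=(\tau_1+\dots+\tau_k)/k$, we also have $H_{\max}(m)\le2H_{\min}(m)+2$.*

*Proof.* For $j\ge1$, let $w_i$ be $e_{j-1}$ evaluated on $\mathbf p$ with $p_i$ omitted. Then

$$je_j=\sum_i p_iw_i,\qquad (j+1)e_{j+1}=e_j-\sum_i p_i^2w_i .$$

The $w_i$ and $p_i$ are oppositely ordered. Chebyshev's sum inequality with weights $p_i$ therefore gives $\sum p_i^2w_i\le\sigma_2\,je_j$, and hence

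$$\mathbb P[\tau>j+1]\ge(1-j\sigma_2)\,\mathbb P[\tau>j].$$

Equality holds for $\mathbf u_d$. Consequently, if $\sigma_2(\mathbf p)\le1/d$, then $\tau$ is stochastically at least as large under $\mathbf p$ as under $\mathbf u_d$, and $F(\mathbf p)\ge F(\mathbf u_d)$.

Let $h'=H_{\max}(m)$ and $d=\lfloor2^{h'}\rfloor+1\le2^{h'+1}$. If $2d>n$, then $h'>\log n-2$. Otherwise, let $\mathbf p$ give probability $\theta=(2d)^{-1/2}\ge1/n$ to one state and equal probabilities to the others. Then $\sigma_2(\mathbf p)\le\theta^2+1/n\le1/d$. Lemma 2.2 gives $F(\mathbf p)\ge F(\mathbf u_d)>m$, and then

$$H_{\min}(m)\le H_\infty(\mathbf p)=\tfrac12\log(2d)\le\tfrac12(h'+2).$$

This proves Equation 4.1.

For the last assertion, Equation 3.1 gives $\mathbb E[\tau]=\int_0^\infty\Phi_{\mathbf p}(t)e^{-t}\,dt$. Put $\rho=\sqrt{\sigma_2}\ge\max_i p_i$. The function $(x-\ln(1+x))/x^2=\int_0^1 v\,dv/(1+xv)$ decreases from $\frac12$, so

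$$e^{-\rho^2t^2/2}\le\Phi_{\mathbf p}(t)e^{-t}\le(1+\rho t)e^{-\rho t}.$$

Integration gives $\sqrt{\pi/2}\le\rho\,\mathbb E[\tau]\le2$. If $\mathbf p$ and $\mathbf q$ have the same mean collision time, then

$$\max_i q_i\ge\sigma_2(\mathbf q)\ge\frac\pi8\sigma_2(\mathbf p)\ge\frac14\big(\max_i p_i\big)^2. \qquad\square$$

### 4.2. Example: Power Sum Statistic

Let $\alpha$ be an integer with $2\le\alpha\le2k+1$. Newton's identities express $\sigma_\alpha$ as a linear combination of products $e_{j_1}e_{j_2}\cdots$ whose indices sum to $\alpha$. Since $e_1=1$, each product reduces to at most $k$ factors.

**Statistic 4.2** (Power sum)**.** *In each reduced product $e_{j_1}\cdots e_{j_l}$, replace the $i$th factor by $\mathbf 1[\tau_i>j_i]/j_i!$. The* **power sum statistic** *$S^{(\alpha)}$ is one minus the resulting expression.*

By independence, $\mathbb E_{\mathbf p}[S^{(\alpha)}]=1-\sigma_\alpha(\mathbf p)$. For example, $\sigma_3=1-3e_2+3e_3$ gives

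$$S^{(3)}=\begin{cases}0&\tau_1=2,\\ 3/2&\tau_1=3,\\ 1&\tau_1\ge4.\end{cases}$$

**Proposition 4.3.** *The $k$-collision statistic $S^{(2k+1)}$ entropically bounds $H_\infty$, its function $H_{\min}$ takes every value in $[0,\log n]$, and*

$$H_{\max}(m)\le\min\Big\{\frac{2k+1}{2k}\,H_{\min}(m),\ \log n\Big\}. \tag{4.2}$$

*Proof.* The power sum is largest at $\boldsymbol\delta$ and smallest at $\mathbf u_n$, so Lemma 2.2 gives the first claim. Among sources with largest probability $\theta$, convexity shows that $\sigma_{2k+1}$ is smallest when the other probabilities are equal. This minimum is strictly increasing in $\theta\in[1/n,1]$, so $H_{\min}=-\log\theta$ at the corresponding mean. Finally, sources with the same mean have the same $H_{2k+1}$, and Equation 2.1 gives Equation 4.2. □

This statistic also shows that the exponent in Theorem 3.2 is optimal. If conditions 2 and 3 hold and every source of $\mu$ has largest probability at least $\theta$, then $\theta^{2k+1}\le(2/n)^{2k}$.

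## 5. Constructing the Mixtures

We fix $k$, and all constants in this section may depend on it. We describe a source by its deviations from the uniform distribution, so that joining two lists of deviations multiplies their generating polynomials. The goal is an identity $GL=L'$ between positive combinations of such polynomials. Every term of $G$ will contain a deviation of at least $r$, while $L$ and $L'$ will use only $O(r^{2k+1})$ bounded deviations.

Two of the tools are classical. Removing the negative coefficients of a quadratic by a multiplier goes back to Poincaré [11]. Rings of elements bounded with respect to a cone come from real algebra; see Krivine [12], and Fritz [13] for general theorems on multipliers in semirings. Our task is to control the size of the multiplier with the exact exponent.

### 5.1. Configurations and Ensembles

Let $s_1,\dots,s_k$ be variables. For a rational function $\varphi(s)$, define its norm and trace by

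$$\mathrm N(\varphi)=\prod_{j=1}^k\varphi(s_j),\qquad \operatorname{Tr}(\varphi)=\sum_{j=1}^k\varphi(s_j).$$

**Definition 5.1.** A **configuration** is a finite, possibly empty, list of real numbers $z_i$. Its **mass** is $\sum_i z_i$, and its polynomial is $\mathrm N\big(\prod_i(1+z_is)\big)$.

An **ensemble** is a nonempty finite collection of configurations with positive weights. Its polynomial is the weighted sum of their polynomials, and its **size** is the greatest length of a configuration. It has mass $\kappa$ if all its configurations do. It is **light** if it has mass $0$ and all its entries lie in $[-1,1]$.

We use the same letter for an ensemble and its polynomial. Ensembles are multiplied by concatenating configurations, which adds sizes and masses. The total weight of $L$ is $L(0)>0$. If $L$ has mass $\kappa$, then

$$\kappa=\frac{\partial_{s_1}L(0)}{L(0)}. \tag{5.1}$$

**Proposition 5.2.** *There are constants $\Lambda,C\ge1$ with the following property. For every real $r\ge1$, there are ensembles $L_1,L_2$ of mass $0$ and size at most $Cr^{2k+1}$, with the same polynomial, such that:*

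1. *every configuration of $L_1$ has all entries at least $-\Lambda$ and some entry at least $r$;*
2. *all entries of $L_2$ lie in $[-\Lambda,\Lambda]$.*

*Proof of Theorem 3.2 from Proposition 5.2.* Put $c_k=\Lambda^{-1}C^{-1/(2k+1)}$. If $n<C$, let both mixtures consist of $\mathbf u_n$ alone.

Otherwise take $r=(n/C)^{1/(2k+1)}$. Pad every configuration with zeros to length $n$, and associate with it the source

$$p_i=\frac{1+z_i/\Lambda}{n}.$$

These numbers are nonnegative and sum to one. Sources from $L_1$ have some probability at least $r/(\Lambda n)=c_kn^{-2k/(2k+1)}$. Sources from $L_2$ have all probabilities at most $2/n$. The two ensembles have the same total weight, and dividing by it gives mixtures $\mu$ and $\nu$. Since

$$\Phi_{\mathbf p}(t)=\Big(1+\frac tn\Big)^n\prod_i(1+z_is),\qquad s=\frac{t}{\Lambda(n+t)},$$

the polynomial in Equation 3.2 is the same for both. □

The rest of this section proves Proposition 5.2.

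### 5.2. Quotients of Light Ensembles

Let $\mathcal Q(M)$ be the set of rational functions $L'/L$, where $L$ and $L'$ are light ensembles of size at most $M$. Positive constants belong to $\mathcal Q(0)$. If $f\in\mathcal Q(M)$ and $g\in\mathcal Q(M')$, then $f+g$, $fg$, and $f/g$ belong to $\mathcal Q(M+M')$.

**Lemma 5.3** (Multiplier)**.** *If $1+f$ and $1-f$ belong to $\mathcal Q(M)$ and $0<\eta\le1$, then $f^2+\eta^2\in\mathcal Q(17M/\eta)$.*

*Proof.* Write $(1+f)/(1-f)=X/Y$ with $X,Y$ light of size at most $2M$. Then $f=(X-Y)/(X+Y)$. Let $l=\lceil\pi/\eta\rceil$, $\vartheta=\pi/l$, and $\Delta=X^2-2XY\cos\vartheta+Y^2$. The three-term recurrence for $\sin i\vartheta$ gives

$$\Delta\cdot\sum_{i=1}^{l-1}\sin(i\vartheta)\,X^{i-1}Y^{l-1-i}=(X^l+Y^l)\sin\vartheta .$$

All these sines are positive, so $\Delta\in\mathcal Q(2Ml)$. Moreover,

$$(X+Y)^2(f^2+\eta^2)=\Delta+\eta^2(X^2+Y^2)+\big(2\eta^2-(2-2\cos\vartheta)\big)XY .$$

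The last coefficient is positive because $2-2\cos\vartheta\le\vartheta^2\le\eta^2$. The right side is therefore $\Delta$ plus a light ensemble of size at most $4M$. Hence $f^2+\eta^2\in\mathcal Q(2Ml+8M)$, and $2l+8\le17/\eta$. □

To track sizes, we introduce one more variable $R$ and work in the field $K=\mathbb R(R,s_1,\dots,s_k)$. An element of $K$ can be specialized at $R=r$ for all but finitely many real $r$.

**Definition 5.4.** For an integer $c\ge0$, let $\mathcal S_c$ be the set of $f\in K$ for which there is a constant $C$ with $f|_{R=r}\in\mathcal Q(Cr^c)$ for all sufficiently large real $r$. Let

$$\mathcal O_c=\{f\in K:\ C+f\in\mathcal S_c\text{ and }C-f\in\mathcal S_c\text{ for some real }C>0\}.$$

Both sets increase with $c$. The set $\mathcal S_c$ is closed under sums, products, and quotients, and it contains all positive constants and all light ensembles. The constant in the definition of $\mathcal O_c$ can always be enlarged.

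**Lemma 5.5** (Bounded elements)**.** *Let $c,d\ge0$ be integers.*

1. *$\mathcal O_c$ is an $\mathbb R$-algebra containing $1/R$.*
2. *If $f\in R^d\mathcal O_c$ and $\eta>0$ is real, then $\eta+f^2\in\mathcal S_{c+d}$.*
3. *Let $f_0=1$, let $f_1,\dots,f_l\in R^d\mathcal O_c$, and put $W=\sum_{i=0}^lf_i^2$. Then $W\in\mathcal S_{c+d}$, and $f_if_j/W\in\mathcal O_{c+d}$ for all $i,j$.*
4. *If $f_1,\dots,f_l$ generate the unit ideal of $\mathcal O_c$, then $\sum_i f_i^2\in\mathcal S_c$.*
5. *If $g\in R\,\mathcal O_c$ is integral over $\mathcal O_c$, then $g\in\mathcal O_{c+1}$.*

*Proof.* (1) Closure under real linear combinations is immediate. Closure under products follows from

$$2(CC'\pm fg)=(C+f)(C'\pm g)+(C-f)(C'\mp g).$$

The numbers $1\pm1/r$ are positive constants for $r>1$, so $1/R\in\mathcal O_c$.

(2) Write $f=R^dg$, with $C\pm g\in\mathcal S_c$ and $C\ge\sqrt\eta$. At $R=r$, apply Lemma 5.3 to $g/C$ with parameter $\sqrt\eta/(Cr^d)$. Then multiply by the positive constant $C^2r^{2d}$.

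(3) A positive definite real quadratic form in $f_0,\dots,f_l$ equals a positive constant plus a sum of squares of real linear combinations of the $f_i$. Each combination lies in $R^d\mathcal O_c$, by part 1. Dividing the constant among the squares and applying part 2 shows that the form lies in $\mathcal S_{c+d}$. Apply this to $W$ and to $2W\pm f_if_j$, and take quotients.

(4) Write $\sum a_if_i=1$ with $a_i\in\mathcal O_c$, and choose $C>0$ with $C-\sum a_i^2\in\mathcal S_c$. Then

$$\sum_i f_i^2=\Big[\frac1C+\sum_i\Big(f_i-\frac{a_i}C\Big)^2\Big]+\frac{C-\sum_i a_i^2}{C^2}.$$

The bracket lies in $\mathcal S_c$ by part 2.

(5) Put $W=1+g^2$. By part 3, both $1/W$ and $g/W$ lie in $\mathcal O_{c+1}$. Since $g$ is integral, so is $W$, say $W^l+b_1W^{l-1}+\dots+b_l=0$ with $b_i\in\mathcal O_c$. Dividing by $W^{l-1}$ gives

$$W=-\big(b_1+b_2W^{-1}+\dots+b_lW^{1-l}\big)\in\mathcal O_{c+1}.$$

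Hence $g=(g/W)W\in\mathcal O_{c+1}$. □

From now on, write $\mathcal O=\mathcal O_{2k}$ and $\mathcal O'=\mathcal O_{2k+1}$. Part 3 will handle even powers of $Rs$ with exponent $2k$. Part 5 will add all the needed odd powers at the cost of a single further factor of $R$.

### 5.3. Common Denominators

For $D\in\{2,4\}$, define

$$J_D=\Big\{a_0+R^2\sum_{i=2}^Da_is^i\ :\ a_0,a_2,\dots,a_D\in\mathbb R[1/R]\Big\}.$$

Let $I_D\subset K$ be the $\mathcal O$-module generated by the norms of the elements of $J_D$.

**Lemma 5.6** (Denominator)**.** *There is an element $Z_D\in\mathcal S_{2k}$ that is a sum of squares of elements of $I_D$ and satisfies $fg/Z_D\in\mathcal O$ for all $f,g\in I_D$.*

*Proof.* Using multi-indices $\gamma=(\gamma_2,\dots,\gamma_D)$, expand

$$\mathrm N\Big(a_0+\sum_{i=2}^Da_is^i\Big)=\sum_{|\gamma|\le k}a_0^{k-|\gamma|}a^\gamma E_\gamma,\qquad E_\gamma\in\mathbb R[s_1,\dots,s_k].$$

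Let $V$ be the real span of the $E_\gamma$. By interpolation, $V$ is also spanned by these norms with $a_0=1$ and $(a_2,\dots,a_D)$ in any nonempty open subset of $\mathbb R^{D-1}$.

The coefficients of $\prod_{i=1}^D(1+z_is)$, for distinct $z_i\in(-1,1)$ with sum zero, form such an open set, since simple real roots persist under perturbation. Thus $V$ is spanned by finitely many light configurations $U_1,\dots,U_l$. Put $U=\sum U_i\in V$. Then $2\pm U_i/U\in\mathcal S_0$, so $E_\gamma/U\in\mathcal O_0$ for every $\gamma$.

Set $F_\gamma=R^{2|\gamma|}E_\gamma$. The expansion above and interpolation show that the $F_\gamma$ generate $I_D$. Since $1/R\in\mathcal O_0$, we have $U\in I_D$ and $F_\gamma/U\in R^{2k}\mathcal O_0$. Part 3 of Lemma 5.5, applied to the $F_\gamma/U$, shows that

$$Z_D=U^2+\sum_\gamma F_\gamma^2$$

has the required properties. □

### 5.4. Norms and Traces

We need two standard algebraic facts. In the first, the rational functions of $s$ have coefficients in $\mathbb R(R)$.

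**Lemma 5.7** (Symmetric functions)**.** *Let $\mathcal A\subset K$ be an $\mathbb R$-algebra.*

1. *Let $E$ be a real vector space of rational functions containing $1$. If all norms from $E$ lie in $\mathcal A$, then all traces from the algebra $\mathbb R[E]$ lie in $\mathcal A$.*
2. *Suppose all traces from an $\mathbb R$-algebra $\mathcal R$ of rational functions lie in $\mathcal A$. Then, for $\varphi\in\mathcal R$, we have $\mathrm N(\varphi)\in\mathcal A$, and each $\varphi(s_j)$ is integral over $\mathcal A$.*

*Proof.* For $\varphi\in E$, interpolating $\mathrm N(t+\varphi)$ at real values of $t$ shows that the elementary symmetric functions of the $\varphi(s_j)$ lie in $\mathcal A$. Newton's identities give $\operatorname{Tr}(\varphi^l)\in\mathcal A$ for all $l$. By polarization, a product of $l$ elements of $E$ is a real linear combination of $l$th powers of elements of $E$. This proves part 1. In part 2, Newton's identities show that $\prod_j(t-\varphi(s_j))$ has coefficients in $\mathcal A$. □

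The second fact is Chevalley's extension theorem [14, Theorem 10.2]. If $\mathfrak m$ is a maximal ideal of a subring $\mathcal A\subset K$, there is a valuation $|\cdot|$ on $K$ such that

$$|f|\le1\ \text{ for } f\in\mathcal A,\qquad \mathfrak m=\{f\in\mathcal A:|f|<1\}.$$

We write the valuation multiplicatively, so that $|fg|=|f||g|$ and $|f+g|\le\max(|f|,|g|)$. We say that it is **centered at** $\mathfrak m$. When $\mathbb R\subset\mathcal A$, every nonzero real number has value $1$. It follows that, for each $x\in K$,

$$|x-\rho|=\max(1,|x|)\quad\text{for all real }\rho\text{ with at most one exception.} \tag{5.2}$$

Indeed, there is no exception if $|x|>1$. If $|x|\le1$, two exceptions $\rho\ne\rho'$ would give $|\rho-\rho'|<1$.

**Lemma 5.8** (Bounded norms)**.** *Let $\Psi$ be a real polynomial of degree at most $8$ with no linear term. Then $\mathrm N(\Psi(Rs))/Z_2^2\in\mathcal O'$.*

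*Proof.* Call this element $f$. For a maximal ideal $\mathfrak m$ of $\mathcal O$, let $\mathcal O_{\mathfrak m}$ and $\mathcal O'_{\mathfrak m}$ be the rings obtained by inverting the elements of $\mathcal O\setminus\mathfrak m$. It suffices to prove $f\in\mathcal O'_{\mathfrak m}$ for every $\mathfrak m$. The ideal $\{w\in\mathcal O:wf\in\mathcal O'\}$ then lies in no maximal ideal, so it contains $1$.

Fix $\mathfrak m$ and a valuation centered at it.

**Local generators.** By Equation 5.2, we can choose a nonzero real $\lambda$ so that

$$A(s)=1+\lambda R^2s^2,\qquad B(s)=1+\lambda s^2$$

satisfy $|A(s_j)|=\max(1,|Rs_j|^2)$ and $|B(s_j)|=\max(1,|s_j|^2)$ for all $j$. We have $A\in J_2$ and

$$B,\quad B^2,\quad AB,\quad R^2s^3\ \in J_4 .$$

Every $\varphi\in J_4$ satisfies $|\varphi(s_j)|\le|A(s_j)B(s_j)|$. Hence $\Gamma=\mathrm N(AB)$ has the largest value in $I_4$, and $|Z_4|\le|\Gamma|^2$. The element $\Gamma^2/Z_4$ of $\mathcal O$ therefore lies outside $\mathfrak m$. For $\varphi\in J_4$, Lemma 5.6 now gives

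$$\mathrm N\Big(\frac{\varphi}{AB}\Big)=\frac{\mathrm N(\varphi)\,\Gamma/Z_4}{\Gamma^2/Z_4}\in\mathcal O_{\mathfrak m}.$$

The real vector space $J_4/(AB)$ contains $1$. By Lemma 5.7, all traces from the algebra it generates lie in $\mathcal O_{\mathfrak m}$. That algebra contains

$$a=\frac1A=\frac{B}{AB},\qquad b=\frac{R^2s^3}{A^2}=\frac{R^2s^3}{AB}\cdot\frac{B^2}{AB}.$$

In particular, each $a(s_j)$ is integral over $\mathcal O_{\mathfrak m}$.

**Odd powers.** Put $x=Rs$. Then

$$\frac{x^2}{A}=\frac{1-a}\lambda,\qquad \frac{x^3}{A^2}=Rb,\qquad (Rb)^2=\frac{a(1-a)^3}{\lambda^3}. \tag{5.3}$$

Thus $\mathcal R=\mathbb R[a]+Rb\,\mathbb R[a]$ is an algebra, and each $Rb(s_j)$ is integral over $\mathcal O_{\mathfrak m}$.

Traces from $\mathbb R[a]$ lie in $\mathcal O_{\mathfrak m}$. For $\psi\in\mathbb R[a]$, the trace

$$g=\operatorname{Tr}(Rb\,\psi)=R\operatorname{Tr}(b\,\psi)$$

lies in $R\,\mathcal O_{\mathfrak m}$ and is integral over $\mathcal O_{\mathfrak m}$. Clearing denominators, we find $w\in\mathcal O\setminus\mathfrak m$ such that $wg$ lies in $R\,\mathcal O$ and is integral over $\mathcal O$. Part 5 of Lemma 5.5 gives $wg\in\mathcal O'$. Therefore all traces from $\mathcal R$ lie in $\mathcal O'_{\mathfrak m}$. By Lemma 5.7, so do all norms.

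**Conclusion.** The monomials of $\Psi$ are $x^{2i}$ with $0\le i\le4$ and $x^{2i+3}$ with $0\le i\le2$. Equation 5.3 therefore gives $\Psi(x)/A^4\in\mathcal R$. Since $\mathrm N(A)^2/Z_2\in\mathcal O$,

$$f=\mathrm N\Big(\frac{\Psi(Rs)}{A^4}\Big)\Big(\frac{\mathrm N(A)^2}{Z_2}\Big)^2\in\mathcal O'_{\mathfrak m}. \qquad\square$$

**Lemma 5.9** (Sums of squares)**.** *Let $\Psi_1,\dots,\Psi_l$ be real polynomials of degree exactly $8$, with only real roots and no linear term. Suppose that for every set of at most $k$ real numbers, some $\Psi_i$ has no root in that set. Then*

$$\sum_{i=1}^l\mathrm N(\Psi_i(Rs))^2\in\mathcal S_{2k+1}.$$

*Proof.* The elements $f_i=\mathrm N(\Psi_i(Rs))/Z_2^2$ lie in $\mathcal O'$ by Lemma 5.8. We show that they generate the unit ideal.

Take a maximal ideal of $\mathcal O'$ and a valuation centered at it. Put $x_j=Rs_j$ and $v=\prod_j\max(1,|x_j|)$. Every element of $I_2$ has value at most $v^2$, so $|Z_2|\le v^4$. The elements $x_1,\dots,x_k$ produce at most $k$ exceptional real numbers in Equation 5.2. Choose $\Psi_i$ having none of them as a root. Then $|\mathrm N(\Psi_i(Rs))|=v^8$, so $|f_i|\ge1$ and $f_i$ lies outside the maximal ideal.

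Part 4 of Lemma 5.5 now gives $\sum f_i^2\in\mathcal S_{2k+1}$. Multiply by $Z_2^4\in\mathcal S_{2k}$. □

### 5.5. Removing the Large Negative Entries

Lemma 5.9 applies to configurations of mass zero, in which large positive entries are balanced by large negative ones. The negative entries would produce negative probabilities. We cancel them by a telescoping product over decreasing scales.

*Proof of Proposition 5.2.* For $i=1,\dots,k+1$, let

$$\chi_i(x)=(1+ix)\big(1+(2k+3-i)x\big).$$

These quadratics have the same linear coefficient and pairwise disjoint sets of real roots. For real $r\ne0$, define

$$G_r=\sum_{i=1}^{k+1}\mathrm N(\chi_i(rs))^2 .$$

This is an ensemble of size $4$ and mass $2(2k+3)r$. Its entries lie between $r$ and $(2k+2)r$.

The product $G_rG_{-r/3}^3$ is the sum of $\mathrm N(\Psi(rs))^2$ over all choices of indices in

$$\Psi(x)=\chi_{i_0}(x)\,\chi_{i_1}(-x/3)\,\chi_{i_2}(-x/3)\,\chi_{i_3}(-x/3).$$

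Each $\Psi$ has degree $8$, only real roots, and no linear term. Any $k$ real numbers rule out at most $k$ of the $k+1$ choices for each index, so Lemma 5.9 applies. There are thus constants $C_0$ and $r_*\ge1$ such that

$$G_rG_{-r/3}^3\in\mathcal Q\big(C_0|r|^{2k+1}\big)\qquad\text{for }|r|\ge r_*. \tag{5.4}$$

The case of negative $r$ follows by changing the sign of every $s_j$, which preserves light ensembles and their sizes.

Now let $r\ge1$. Put $r_j=(-1/3)^jr$, and let $l\ge0$ be the least index with $|r_l|<r_*$. Then $3^l\le3r$, and

$$G_r=G_{r_l}^{(-3)^l}\ \prod_{j=0}^{l-1}\big(G_{r_j}G_{r_{j+1}}^3\big)^{(-3)^j}. \tag{5.5}$$

By Equation 5.4, the product over $j$ is a quotient of light ensembles of size at most

$$\sum_{j\ge0}3^j\,C_0\Big(\frac r{3^j}\Big)^{2k+1}\le\frac98\,C_0\,r^{2k+1}.$$

Put $\Lambda=(2k+2)r_*$. The first factor in Equation 5.5 is an ensemble, or the reciprocal of an ensemble, of size at most $12r$ with entries in $[-\Lambda,\Lambda]$. All configurations of that ensemble have the same mass. Clearing denominators gives

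$$G_rL=L',$$

where $L$ and $L'$ each have a single mass, have entries in $[-\Lambda,\Lambda]$, and have size $O(r^{2k+1})$.

By Equation 5.1, the two sides have the same mass $\kappa$, and $|\kappa|$ is at most $\Lambda$ times the size of $L'$. If $\kappa\ne0$, multiply both sides by a configuration of $\lceil|\kappa|/\Lambda\rceil$ equal entries with total $-\kappa$. Call the resulting ensembles $L_1$ and $L_2$. They have mass zero and size $O(r^{2k+1})$. Each configuration of $L_1$ contains four entries from $G_r$, all at least $r$. Every other entry on either side lies in $[-\Lambda,\Lambda]$. □

## 6. Comparing Collision Statistics

The lower bound and the examples together answer Question 1.1.

**Theorem 6.1** (Optimal spread)**.** *Fix $k\ge1$, consider iid sources on $n\ge2$ states, and put*

$$g_k(h)=\min\Big\{\frac h{2k},\ \log n-h\Big\}.$$

*Every $k$-collision statistic $S$ that entropically bounds $H_\infty$ satisfies*

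$$\operatorname{spread}_S(h)\ge g_k(h)-C_k$$

*wherever its spread is defined. The statistic $S^{(2k+1)}$ has spread at most $g_k(h)$ throughout $[0,\log n]$. Consequently, the infimum of the average spread over this class lies between*

$$\frac{\log n}{4k+2}-C_k\qquad\text{and}\qquad\frac{\log n}{4k+2}.$$

*Proof.* Subtract $H_{\min}(m)$ from Equations 3.3 and 4.2. The graph of $g_k$ is a triangle with base $[0,\log n]$ and height $(\log n)/(2k+1)$, so its average is half that height. □

A single statistic is thus optimal within $C_k$ at every entropy level at once. By comparison, the mean collision time, which entropically bounds $H_\infty$ by [1, section 4.1], has average spread within $2$ of $(\log n)/4$ by Proposition 4.1.

| Entropically bounding statistic | Rényi order | Average spread |
|---|---|---|
| Mean of $k$ collision times [1] | $2$ | $\frac14\log n+O(1)$ |
| Best nondecreasing function of $k$ collision times | $2$ | $\frac14\log n+O(1)$ |
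| Best function of one collision time | $3$ | $\frac16\log n+O(1)$ |
| Best function of $k$ collision times | $2k+1$ | $\frac1{4k+2}\log n+O_k(1)$ |

Table 1: Average spread for *iid* sources on $n$ states, with $k$ fixed.

The lower bound concerns the exact mean of $S$. It therefore persists however many independent measurements of $S$ a test averages, and allowing a tolerance around the mean can only widen the interval of admissible entropies. It does not apply to a test that examines the outputs themselves or combines several means nonlinearly. We have not estimated $C_k$, so we make no claim when $k$ grows with $n$.

Optimal spread also does not imply a small data requirement. At the uniform distribution, $1-S^{(3)}$ has mean $n^{-2}$ and variance of order $n^{-1}$. A constant relative standard error therefore takes on the order of $n^3$ collision times. The best tradeoff between spread and variance among $k$-collision statistics is not determined here.
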